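# Worlds per Operator: The Three Growth Rates of Minimal Models in Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many worlds a satisfiable CTL formula can force with $n$ occurrences of temporal operators, when Boolean connectives are free. Over every complete Boolean base, the operator fragments (each taken with its duals) have exactly three growth rates. With $\mathsf{AX}$ alone, the answer is $2^{(1+o(1))\sqrt{n\log n}}$. With $\mathsf{AG}$ alone, that is, in the modal logic S4, it is $\gamma^n$ up to a polynomial factor, for an explicit constant $\gamma\approx1.267$. In all other fragments it is $2^{n-o(n)}$. We also close two gaps in Lück's classification by formula length: the optimal model size is $2^{\Theta(\sqrt{n\log n})}$ for $\mathsf{AX}$, and $\Theta(n^2/\log^2n)$ for flat formulas with $\mathsf{AF}$ and possibly $\mathsf{AX}$.

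## 1 Introduction

**Background.** Every satisfiable formula of the branching time logic CTL has a model of exponential size [EH85]. Lück [Lüc15] investigated how this bound depends on the available temporal operators. For formulas of length $n$, he found the optimal model size $2^{\Theta(n)}$ in every fragment except that of $\mathsf{AX}$. The latter is basic modal logic on serial frames, and he left it between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. For flat formulas with $\mathsf{AF}$, he left a gap between $\Omega(n^2/\log^2n)$ and $O(n^2)$.

A bound of the form $2^{\Theta(n)}$ is as precise as formula length sensibly allows, because the constant in the exponent depends on notation. The number of temporal operators does not have this defect. It has been studied as a measure of succinctness by Berkholz, Kuske and Schwarz [BKS24] and by Pfau [Pfa26]. They show that adding the connective $\leftrightarrow$ can save exponentially many operators in modal logic and in CTL.

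Combining the two viewpoints gives a question that appears to be new: *by what factor does one more operator increase the number of worlds that a formula can force?* The closest result we know concerns transitive modal logics such as S4. For these, Jeřábek [Jeř15, Thm. 4.38] obtains models with $O(2^b)$ worlds, where $b$ is the number of boxed subformulas. In the other direction, the Ladner-style formulas [Lad77] in [Lüc15, Sect. 3.2] force $\Omega(2^{n/4})$ worlds with $n$ operators.

**Contribution.** We answer the question for all operator fragments over all complete Boolean bases. The factor is $1$ for $\mathsf{AX}$, it is $\gamma$ for $\mathsf{AG}$, and it is $2$ otherwise. Here
$$\gamma:=3^{1/(3+\kappa)}\approx1.2670,\quad\text{where }\kappa\approx1.6418\text{ is the solution }\kappa>1\text{ of }\ \frac{\kappa^\kappa}{(\kappa-1)^{\kappa-1}}=3.$$
In contrast to succinctness, these rates are not affected by $\leftrightarrow$.

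The main case is $\mathsf{AG}$. Its upper bound rests on an extremal theorem about set families, and its lower bound on a random tree in the Boolean lattice. For $\mathsf{AX}$, we show that basic modal logic has a subexponential model property, and we determine the leading constant of the exponent.

Our lower bounds in terms of operators use long propositional subformulas, which this measure permits. In terms of length, we close the two gaps mentioned above.

Section 2 fixes notation. Section 3 treats the operator fragments, and Section 4 treats flat formulas. Section 5 transfers the lower bounds to other bases, and Section 6 collects the results.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$, $\log$ for the binary logarithm, and $\varepsilon$ for the empty word.

### Boolean functions and CTL fragments

A *base* is a finite set of Boolean functions. It is *complete* if it generates all Boolean functions. For a base $C$ and a set $T\subseteq\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR}\}$, the fragment $\mathcal B(C,T)$ consists of the formulas built from propositions, connectives in $C$, operators in $T$, and their duals. The duals are $\mathsf{EX},\mathsf{EG},\mathsf{EF},\mathsf{ER},\mathsf{EU}$, respectively.

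The restriction to temporal depth at most $k$ is $\mathcal B_k(C,T)$, and formulas of depth at most one are *flat*. We omit $C$ if it is the standard base $\{\land,\lor,\neg\}$, over which $\to,\top,\bot$ are abbreviations. The number of symbols in $\varphi$ is $|\varphi|$, and the number of occurrences of CTL operators is $\|\varphi\|$.

### Kripke structures

A *model* is a rooted Kripke structure, with every world having a successor, whose root satisfies the formula under the usual semantics. We use the equivalences $\mathsf F\alpha\equiv\top\,\mathsf U\,\alpha$, $\mathsf G\alpha\equiv\bot\,\mathsf R\,\alpha$ and $\alpha\,\mathsf R\,\beta\equiv\neg(\neg\alpha\,\mathsf U\,\neg\beta)$. In upper bound proofs we may add $\neg$ and $\top$ to the base. Then these equivalences and the dualities can be applied without changing $\|\varphi\|$.

For lower bounds we use *colours*. Given a finite set $Z$, take a proposition $q_z$ for each $z\in Z$. A world *has colour $z$* if $q_z$ is the only one of these propositions that is true in it. For $Y\subseteq Z$, the propositional formula $\langle Y\rangle$ states that the world has a colour in $Y$. We write $\langle z\rangle$ for $\langle\{z\}\rangle$.

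## 3 Model growth of CTL and its temporal operator fragments

**Definition 1.** $\mu_{C,T}(n)$ is the least $N$ such that every satisfiable $\varphi\in\mathcal B(C,T)$ with $\|\varphi\|\le n$ has a model with at most $N$ worlds. For the standard base we write $\mu_T(n)$.

We start with a general upper bound. It is an economical version of the small model construction of Emerson and Halpern [EH85], which serves the eventualities in turn.

**Theorem 2.** *For all $C$ and $T$, $\mu_{C,T}(n)\le n2^n+1$.*

*Proof.* We may assume that $\varphi$ has temporal subformulas $\theta_1,\dots,\theta_n$ with $n\ge1$, each of the form $\mathsf{EX}\alpha$, $\mathsf E[\alpha\mathsf U\beta]$ or $\mathsf A[\alpha\mathsf U\beta]$. Take a finite model [EH85] with root $w_0$. The *signature* of a world consists of $n$ bits. Bit $i$ is the truth value of $\alpha$ if $\theta_i=\mathsf{EX}\alpha$, and that of $\theta_i$ otherwise.

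If $\theta_i$ is an until formula that is true in $w$, let $r_i(w)$ be the least number of steps within which it is fulfilled on some path (for $\mathsf E$) or on all paths (for $\mathsf A$) from $w$. This number is finite by Kőnig's lemma. In all other cases let $r_i(w):=\infty$. For each occurring signature and each $i$, fix a world of that signature with least $r_i$. Write $u^i$ for the world so chosen for the signature of $u$.

The new model consists of the root $(w_0,1)$ and all pairs $(u^i,i)$, each labelled like its first component. For each pair $(w,i)$ and each successor $u$ of $w$, there is a step from $(w,i)$ to $(u^j,j)$. If $r_i(u)<r_i(w)$, the step *stays* and $j:=i$. Otherwise it *advances*, and $j$ is the cyclic successor of $i$. A staying step decreases $r_i$. Hence every infinite sequence of steps contains, for each $i$, a step that advances from $i$.

We show by induction on subformulas that $(w,i)$ agrees with $w$. Propositions and connectives are immediate. The successors of $(w,i)$ and those of $w$ carry the same signatures, which settles $\mathsf{EX}$.

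Let $\theta_k=Q[\alpha\mathsf U\beta]$. By the same observation, the pairs $(w,i)$ with $w\vDash\theta_k$ form a fixed point of $Y\mapsto\beta\lor(\alpha\land Q\mathsf X\,Y)$. Since $\theta_k$ defines the least fixed point, $(w,i)\vDash\theta_k$ implies $w\vDash\theta_k$.

Conversely, a pair with $r_k(w)=0$ satisfies $\beta$, and a pair with $0<r_k(w)<\infty$ satisfies $\alpha$. In the second case, some step (if $Q=\mathsf E$) or every step (if $Q=\mathsf A$) stems from a successor $u$ with $r_k(u)<r_k(w)$. Such steps keep $r_k$ finite and never advance from $k$. So they cannot be continued forever, and they lead to a pair satisfying $\beta$. ∎

### 3.1 The AF fragment

To approach Theorem 2, almost every operator has to store a full bit. We use a shift register whose cells hold sets of equal size, so that an inclusion test suffices to read them.

Fix $k,r\ge2$. Let $\Sigma$ be the set of $\lfloor k/2\rfloor$-element subsets of $[k]$, and let $N:=|\Sigma|^r-2$. Take a de Bruijn sequence [AB51] $c_{-r},\dots,c_N$ over $\Sigma$, so that the windows $(c_{j-r},\dots,c_{j-1})$ for $0\le j\le N+1$ are distinct. Define the following subsets of $I:=\mathbb Z_{r+2}\times[k]$, where first components are taken modulo $r+2$:
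$$B_j:=\{j\}\times[k],\qquad F_j:=\{j\}\times c_j,\qquad K_j:=F_{j-r}\cup\dots\cup F_{j-1},\qquad H_j:=K_j\cup F_j.$$

**Lemma 3.** *For $0\le j,l\le N$:*

1. *$K_l\cap F_l=\emptyset$ and $H_l\cap B_{l+1}=\emptyset$.*
2. *$K_l\subseteq H_j$ if and only if $l\in\{j,j+1\}$.*
3. *If $l\in\{j,j+1\}$, then $H_j\setminus B_{l+1}\subseteq H_l$.*

*Proof.* Claim (1) is clear. The identity $H_j=F_{j-r}\cup K_{j+1}$, together with $F_{j-r}\subseteq B_{j+2}$, gives (3) and the "if" part of (2).

Suppose $K_l\subseteq H_j$. The set $K_l$ meets all blocks except $B_l$ and $B_{l+1}$, while $H_j$ misses $B_{j+1}$. So $l\equiv j'\pmod{r+2}$ for some $j'\in\{j,j+1\}$. As all members of $\Sigma$ have the same size, the windows at $l$ and $j'$ coincide. Hence $l=j'$. ∎

We use the colours $0,\dots,N$. For $i\in I$, put $\mathit{keep}_i:=\langle\{j\mid i\in K_j\}\rangle$ and $\mathit{hold}_i:=\langle\{j\mid i\in H_j\}\rangle$.

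**Theorem 4.** *$\mu_{\mathsf{AF}}(n)\ge2^{n-O(\sqrt{n\log n})}$, already for temporal depth two.*

*Proof.* With fresh propositions $p_i$ for $i\in I$, let
$$\varphi:=\langle N\rangle\land\mathsf{AF}\langle0\rangle\land\mathsf{EG}\Big[\Big(\langle0\rangle\land\mathsf{EG}\bigwedge_{i\notin H_0}\neg p_i\Big)\lor\big(\langle\{1,\dots,N\}\rangle\land\chi\big)\Big],$$
$$\chi:=\bigwedge_{i\in I}\big((p_i\to\mathit{hold}_i\land\neg\mathit{keep}_i)\land(\mathit{keep}_i\to\mathsf{AF}p_i)\big)\land\bigwedge_{s\in\mathbb Z_{r+2}}\Big(\langle\{j\mid j+1\equiv s\}\rangle\to\mathsf{EG}\bigwedge_{i\in B_s}\neg p_i\Big).$$

*The formula is satisfiable.* Take a chain $w_N\to\dots\to w_0$, where $w_j$ has colour $j$ and $w_0$ has a loop. For $j\ge1$, give $w_j$ a second successor $s_j$ with colour $0$ and a loop. The true $p_i$ are those with $i\in H_0$ in $w_0$, those with $i\in F_j$ in $w_j$ for $j\ge1$, and those with $i\in H_j$ in $s_j$.

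Since $K_j\subseteq H_{j-1}\cap H_j$, induction on $j$ shows $w_j\vDash\mathsf{AF}p_i$ for all $i\in H_j$. The required inner $\mathsf{EG}$ is witnessed by the loop at $w_0$, and for $j\ge1$ by the path $w_js_js_j\cdots$, due to Lemma 3(1). So the chain witnesses the outer $\mathsf{EG}$. Finally, every path reaches colour $0$.

*Every model is large.* Take a path that witnesses the outer $\mathsf{EG}$, up to its first world of colour $0$. Let $J(w):=\{i\mid w\vDash\mathsf{AF}p_i\}$. We show, backwards along this path, that $J(w)\subseteq H_j$ if $w$ has colour $j$. In the last world this is ensured by $\mathsf{EG}\bigwedge_{i\notin H_0}\neg p_i$.

Let $w$ of colour $l\ge1$ be followed by $u$ of colour $j$, with $J(u)\subseteq H_j$. If $\mathsf{AF}p_i$ holds in $w$, then $p_i$ holds in $w$ or $\mathsf{AF}p_i$ holds in $u$. So $\chi$ yields
$$K_l\subseteq J(w)\subseteq(F_l\cup H_j)\setminus B_{l+1}.$$
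The three parts of Lemma 3 give, in this order, $K_l\subseteq H_j$, $l\in\{j,j+1\}$ and $J(w)\subseteq H_l$. In particular the colour drops by at most one per step, so all $N+1$ colours occur.

We have $\|\varphi\|=(r+2)(k+1)+3$. For large $n$, choose $k:=\lceil\sqrt{n\log n}\rceil$ and the largest $r$ with $\|\varphi\|\le n$. Since $|\Sigma|\ge2^k/(k+1)$, we obtain $\log(N+2)\ge n-O(k+r\log k)=n-O(\sqrt{n\log n})$. ∎

### 3.2 The AG fragment

We first translate minimal models into set families.

**Definition 5.** A family $\mathcal F$ of subsets of $[n]$ is *tight* if it has a greatest member, and for every other member $D$ there are a *parent* $D^*\in\mathcal F$ and an element $i$ such that $D$ is the only member with $i\in D\subsetneq D^*$.

**Lemma 6.** *Let $\varphi\in\mathcal B(C,\mathsf{AG})$ be satisfiable, with at most $n$ distinct temporal subformulas. Then $\varphi$ has a reflexive and transitive model with at most $1+n|\mathcal F|$ worlds, for some tight family $\mathcal F$ on $[n]$.*

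*Proof.* We may assume that the temporal subformulas are $\mathsf{EF}\xi_1,\dots,\mathsf{EF}\xi_n$. Fix a model with root $w_0$, and call $D(w):=\{i\mid w\vDash\mathsf{EF}\xi_i\}$ the *type* of $w$. A type *witnesses* $i$ if some world of this type satisfies $\xi_i$. In that case it contains $i$. A family of types is *closed* if, for each member $D$ and each $i\in D$, some member contained in $D$ witnesses $i$.

Types can only shrink along edges, so the family of all types is closed. Let $\mathcal F$ be a minimal closed family that has $D(w_0)$ as a member.

Keep $w_0$. For each $D\in\mathcal F$ and each $i$ witnessed by $D$, also keep one world of type $D$ that satisfies $\xi_i$. Draw an edge from $u$ to $v$ if and only if $D(v)\subseteq D(u)$. By induction, all subformulas keep their truth values. Indeed, if $i\in D(u)$, then closedness provides a successor satisfying $\xi_i$. Conversely, a reachable $v$ satisfying $\xi_i$ gives $i\in D(v)\subseteq D(u)$.

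It remains to show that $\mathcal F$ is tight. The members contained in $D(w_0)$ form a closed family, so $D(w_0)$ is the greatest member. For any other member $D$, the family $\mathcal F\setminus\{D\}$ is not closed. So there are a member $D^*\ne D$ and an $i\in D^*$ such that $D$ is the only member within $D^*$ that witnesses $i$. For this $i$, choose $D^*$ minimal. A member $D'\neq D$ with $i\in D'\subsetneq D^*$ would contain a witness of $i$, necessarily $D$, and would contradict this choice. ∎

The next lemma is the central step. Its proof reaches each member by a sequence of choices. A choice among $m$ alternatives uses up $m$ elements of the ground set, and at least one further element records the outcome. The constant $\gamma$ arises from balancing these two costs.

The peeling process below is the usual one for the 2-core of a hypergraph. The first estimate is of Moon–Moser type [MM65], and the second uses a biased random set in the manner of Tuza's set-pair inequality [Tuz87].

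**Lemma 7.** *A tight family $\mathcal F$ on $[n]$ has $O(n^3\gamma^n)$ members.*

*Proof.* Adding a new element to the greatest member preserves tightness. At the cost of increasing $n$ by one, we thus assume that the greatest member has an element that lies in no other member.

*Cores.* For $S\subseteq[n]$, let $\mathcal F(S)$ be the set of members contained in $S$. Call $S$ *dense* if each of its elements lies in at least two members of $\mathcal F(S)$. Unions of dense sets are dense, so every $S$ has a greatest dense subset $S^\circ$. Put $\mathcal P(S):=\mathcal F(S)\setminus\mathcal F(S^\circ)$. Then
$$|\mathcal P(S)|\le|S\setminus S^\circ|\le n.\tag{1}$$
Indeed, if $S$ is not dense, it has an element that lies in at most one member of $\mathcal F(S)$. Deleting this element leaves $S^\circ$ unchanged and removes at most one member from $\mathcal F(S)$. So (1) follows by induction.

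*Chains.* A *chain* of length $\ell$ is a sequence $S_0=[n],S_1,\dots,S_\ell$ such that, for each $j<\ell$,
$$S_{j+1}=D_j\cap S_j^\circ\ \text{ for some }D_j\in\mathcal P(S_j),\qquad\text{and}\qquad S_{j+1}\ne S_j^\circ.$$
It *reaches* the members of $\mathcal P(S_\ell)$. We claim that every member is reached by some chain, and use downward induction on its size. The greatest member lies in $\mathcal P([n])$ by our assumption.

Let $D$ have the parent $D^*$ and the element $i$ of Definition 5, and let $S_0,\dots,S_\ell$ reach $D^*$. If $D\not\subseteq S_\ell^\circ$, then the same chain reaches $D$. Otherwise put $S:=D^*\cap S_\ell^\circ$, so that $D\subseteq S\subsetneq D^*$. Then $D$ is the only member of $\mathcal F(S)$ containing $i$. Hence $i\notin S^\circ$ and $D\in\mathcal P(S)$. Moreover $S\ne S_\ell^\circ$, as $S$ is not dense. So appending $S$ gives a chain that reaches $D$.

Fix one such chain for every member. For a chain of length $\ell$, let
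$$m_j:=|S_j\setminus S_j^\circ|,\qquad\Delta:=\bigcup_{j<\ell}(S_j\setminus S_j^\circ),\qquad d:=|\Delta|=\sum_{j<\ell}m_j.$$
Let $N$ be the number of members whose chains have given values $\ell$ and $d$. Since $0\le\ell,d\le n$, it suffices to prove $N\le n\gamma^n$.

Define constants $\rho,\vartheta,x$ by
$$\rho:=\frac{\kappa}{\kappa-1}\approx2.558,\qquad\rho^\vartheta=\gamma,\qquad x^{1-\vartheta}=\gamma.$$
Then $\vartheta\approx0.252$ and $x\approx1.372$. The definition of $\kappa$ gives $\rho^\kappa/3=\rho-1>1$. Since $\frac43\le x\le\frac32$, every positive integer $m$ satisfies $m\le3x^{m-3}$.

*First estimate.* Grow a chain at random by choosing uniformly among its extensions, as long as there are any. By (1), step $j$ offers at most $m_j$ choices. So the first $\ell$ steps form a given chain with parameters $\ell,d$ with probability at least $\prod_{j<\ell}m_j^{-1}\ge x^{-d}(x^3/3)^\ell$. These events are disjoint, and each chain reaches at most $n$ members. Therefore
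$$N\le n\,x^d\,(3/x^3)^\ell.\tag{2}$$

*Second estimate.* Say that $X\subseteq[n]$ *fits* a member $D$ if $S_\ell\subseteq X\subseteq S_\ell\cup\Delta$ for the chain of $D$. Equivalently, $X$ contains $S_\ell$ and avoids the sets $S_j^\circ\setminus S_{j+1}$ for $j<\ell$. These sets are disjoint and non-empty, so together they have $e\ge\ell$ elements.

If $X$ fits $D$, then $X^\circ\subseteq S_j$ for all $j\le\ell$. This is trivial for $j=0$. If $j<\ell$ and $X^\circ\subseteq S_j$, then density gives $X^\circ\subseteq S_j^\circ$, and so $X^\circ\subseteq S_{j+1}$. It follows that $X^\circ=S_\ell^\circ$, and hence $D\in\mathcal P(X)$. By (1), every $X$ fits at most $n$ members.

Now let $X$ contain each element independently with probability $1/\rho$. It fits $D$ with probability
$$\rho^{-|S_\ell|}\Big(\frac{\rho-1}{\rho}\Big)^{e}=\rho^{-(n-d)}(\rho-1)^e\ge\rho^{-(n-d)}(\rho^\kappa/3)^\ell.$$
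Taking expectations, we get
$$N\le n\,\rho^{n-d}\,(3/\rho^\kappa)^\ell.\tag{3}$$

Raise (2) to the power $1-\vartheta$ and (3) to the power $\vartheta$, and multiply. This gives $N\le n\gamma^n(3/\gamma^{3+\kappa})^\ell=n\gamma^n$. ∎

The proof indicates what an extremal model should look like. It is a ternary tree in which each step records a single new element, and all levels draw these elements from one pool. A random choice has few enough collisions.

**Lemma 8.** *For all large $L$ there are a number $g=\kappa L+O(\log L)$, a prefix-closed set $Z\subseteq[3]^{\le L}$ of size $\Omega(3^L)$, and sets $X_v\subseteq[g]$ for $v\in Z$, such that for all $va,v'\in Z$ with $a\in[3]$:*

1. *$X_v\subseteq X_{va}$.*
2. *If $|v'|=|v|$ and $X_{v'}\subseteq X_{va}$, then $v'=v$.*

*Proof.* Let $g$ be least with $\binom gL\ge L^33^L$. By Stirling's formula, $\binom{tL}{L}=\Theta(L^{-1/2})f(t)^L$ uniformly for $\frac32\le t\le2$, where $f(t):=t^t/(t-1)^{t-1}$. As $f(\kappa)=3$ and $f'>0$, we have $g=\kappa L+O(\log L)$.

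Put $h:=g-L=\Theta(L)$ and $a_k:=3^k/\binom{h+k}{k}$. The ratio $a_k/a_{k-1}=3k/(h+k)$ increases with $k$. Thus $a_k\le\max\{a_3,a_L\}=O(L^{-3})$ for $3\le k\le L$. Also $a_1,a_2=O(1/L)$, so
$$\delta:=\sum_{k=1}^L(k+1)a_k=O(1/L).$$

Define random sets for all words in $[3]^{\le L}$. Let $X_\varepsilon:=\emptyset$, and obtain $X_{va}$ from $X_v$ by adding a uniformly random new element, with independent choices for different words. Call $z$ *good* if there are no prefix $va$ of $z$ and word $v'\ne v$ with $|v'|=|v|$ and $X_{v'}\subseteq X_{va}$. The set $Z$ of good words is prefix-closed and has both required properties.

Fix $z$ of length $L$, write $z_j$ for its prefix of length $j$, and condition on all sets $X_{z_j}$. For $j<L$, let $\mathcal E_j$ be the event that goodness of $z$ is violated by a word $v'$ whose longest common prefix with $z$ is $z_j$. These events depend on disjoint subtrees, so they are independent.

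For $1\le k<L-j$, there are at most $3^k$ such words $v'$ of length $j+k$. For each of them, $X_{v'}\setminus X_{z_j}$ is a uniform $k$-subset of a set with $g-j\ge h+k$ elements. A violation requires it to lie in the $(k+1)$-element set $X_{z_{j+k+1}}\setminus X_{z_j}$. Hence $\Pr[\mathcal E_j]\le\delta$.

So $z$ is good with probability at least $(1-\delta)^L=\Omega(1)$, and the expected size of $Z$ is $\Omega(3^L)$. ∎

**Theorem 9.** *For every base $C$, $\mu_{C,\mathsf{AG}}(n)=O(n^4\gamma^n)$. Conversely, $\mu_{\mathsf{AG}}(n)\ge\gamma^n/n^{O(1)}$, already for temporal depth two.*

*Proof.* The upper bound follows from Lemmas 6 and 7. For the lower bound, use the set $Z$ of Lemma 8 as colours. Let $U_i:=\{v\in Z\mid i\in X_v\}$. Let $Z_{\ell,a}$ consist of the words in $Z$ that have length $\ell$ and end in $a$, and let $P_{\ell,a}:=\{v\mid va\in Z_{\ell,a}\}$. Define
$$\varphi:=\langle\varepsilon\rangle\land\mathsf{AG}\Big(\bigwedge_{i\in[g]}\big(\langle U_i\rangle\to\mathsf{AG}\langle U_i\rangle\big)\land\bigwedge_{\ell\in[L],\,a\in[3]}\big(\langle P_{\ell,a}\rangle\to\mathsf{EF}\langle Z_{\ell,a}\rangle\big)\Big).$$
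By Lemma 8(1), the set $Z$ with the reflexive prefix order is a model.

In any model, suppose that a reachable world has colour $v$ and that $va\in Z$. This world reaches one of some colour $v'a$ with $|v'|=|v|$, and the inner $\mathsf{AG}$ formulas ensure $X_v\subseteq X_{v'a}$. By Lemma 8(2), $v'=v$. So by induction all $\Omega(3^L)$ colours occur.

Finally, $\|\varphi\|=1+g+3L=(3+\kappa)L+O(\log L)$. Thus $n$ operators allow $L=n/(3+\kappa)-O(\log n)$. ∎

On reflexive and transitive structures, $\mathsf{AG}$ is the modal box. So Theorem 9 also holds for S4. By Lemma 6, it remains true if $n$ counts only distinct temporal subformulas.

### 3.3 The AX fragment

An $\mathsf{AX}$ operator carries information for one step only, so whatever distinguishes the worlds of a layer must be paid for again in the next layer. We use types level by level, as in the decision procedures of Pan, Sattler and Vardi [PSV06], and combine them with a bound on branching.

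**Theorem 10.** *For every base $C$ and all $n\ge4$, $\mu_{C,\mathsf{AX}}(n)\le(n+1)\,2^{\sqrt{n\log(2n\log n)}}$.*

*Proof.* Assume that $\varphi$ uses only $\mathsf{EX}$ and has depth $k\le n$. An operator occurrence has *level* $i$ if it lies in the scope of exactly $i-1$ others. Let $n_i\ge1$ be the number of occurrences of level $i\in[k]$.

Fix a model with root $w_0$. Call two worlds *$i$-equivalent* if they agree on the arguments of all operators of level $i$, and fix a representative of each class.

We build layers $W_0:=\{w_0\},W_1,\dots,W_k$. For each $w\in W_{i-1}$ and each $\mathsf{EX}\alpha$ of level $i$, pick a successor of $w$, satisfying $\alpha$ if possible. Put its $i$-representative $u$ into $W_i$, and draw an edge from $(w,i-1)$ to $(u,i)$. Add loops on the last layer. By downward induction on $i$, the worlds $(w,i)$ and $w$ agree on all subformulas that occur in the scope of exactly $i$ operators. So we obtain a model of $\varphi$.

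The numbers $\ell_i:=\log|W_i|$ satisfy
$$\ell_0=0,\qquad\ell_i\le n_i,\qquad\ell_i-\ell_{i-1}\le\log n_i.$$
Let $L:=\max_i\ell_i\le n$. The model has at most $(n+1)2^L$ worlds, so we may assume $L\ge3$.

We have $\ell_i\log n_i\le n_i\log L$. For $n_i\le L$, this follows from $\ell_i\le n_i$. For $n_i>L$, it follows from $\ell_i\le L$, since $(\log t)/t$ decreases for $t\ge3$. Consequently,
$$\ell_i^2-\ell_{i-1}^2\le2\ell_i(\ell_i-\ell_{i-1})\le2n_i\log L.$$
Summing up to a largest layer gives $L^2\le n\log(L^2)$. As $L\le n$, this implies $L^2\le2n\log n$. Substituting back yields $L^2\le n\log(2n\log n)$. ∎

**Theorem 11.** *$\mu_{\mathsf{AX}}(n)\ge2^{(1-o(1))\sqrt{n\log n}}$.*

*Proof.* Use the words in $[k]^{\le k}$ as colours. For each $i\in[k]$, assign distinct $\lfloor b_i/2\rfloor$-element sets $X_v\subseteq[b_i]$ to the words $v\in[k]^{i-1}$. This is possible with $b_i=(i-1)\log k+O(\log k)$. Let $U_{i,s}:=\{v\in[k]^{i-1}\mid s\in X_v\}$. With $\cdot$ denoting concatenation, define
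$$\psi_i:=\bigwedge_{a\in[k]}\mathsf{EX}\big\langle[k]^{i-1}\cdot a\big\rangle\land\bigwedge_{s\in[b_i]}\Big(\langle U_{i,s}\rangle\to\mathsf{AX}\big\langle U_{i,s}\cdot[k]\big\rangle\Big),$$
$$\varphi:=\langle\varepsilon\rangle\land\psi_1\land\mathsf{AX}(\psi_2\land\mathsf{AX}(\cdots\mathsf{AX}\psi_k)).$$
The complete $k$-ary tree of depth $k$, with loops at the leaves, is a model.

In any model, consider a world of colour $v\in[k]^{i-1}$ that satisfies $\psi_i$. For each $a$, it has a successor of some colour $v'a$ with $|v'|=|v|$ and $X_v\subseteq X_{v'}$, which forces $v'=v$. So all colours occur, and there are at least $k^k$ worlds.

We have $\|\varphi\|=(\frac12+o(1))k^2\log k$. For the largest $k$ with $\|\varphi\|\le n$, this gives $k\log k=(1-o(1))\sqrt{n\log n}$. ∎

**Corollary 12.** *In terms of formula length $n$, the optimal model size of $\mathcal B(\mathsf{AX})$ is $2^{\Theta(\sqrt{n\log n})}$.*

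*Proof.* The upper bound follows from Theorem 10, as $\|\varphi\|\le|\varphi|$. For the lower bound we take the formulas of [Lüc15, Sect. 3.3], with branching equal to depth, and count their length more closely.

Let $k$ be a power of two, and let $c_i(a)$ encode $a\in[k]$ as a conjunction of literals over $p_{i,1},\dots,p_{i,\log k}$. Put
$$\psi_i:=\bigwedge_{a\in[k]}\mathsf{EX}\,c_i(a)\land\bigwedge_{j<i}\ \bigwedge_{s\le\log k}(p_{j,s}\to\mathsf{AX}p_{j,s})\land(\neg p_{j,s}\to\mathsf{AX}\neg p_{j,s}).$$
Each $\psi_i$ has length $O(k\log k)$. So $\psi_1\land\mathsf{AX}(\psi_2\land\cdots\mathsf{AX}\psi_k)$ has length $O(k^2\log k)$. It is satisfiable in a tree, and every model realizes all $k^k$ valuations of its propositions. ∎

These bounds also hold for the modal logic K: in the proof of Theorem 10, omit the loops and pick only successors that are witnesses. By guessing a model, satisfiability in K is thus decidable in nondeterministic time $2^{O(\sqrt{n\log n})}$.

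### 3.4 The remaining fragments

**Theorem 13.** *If $T$ contains $\mathsf{AU}$, or $\mathsf{AR}$, or both $\mathsf{AG}$ and $\mathsf{AX}$, then $\mu_T(n)\ge2^{n-O(\sqrt{n\log n})}$, already for temporal depth two.*

*Proof.* The operator $\mathsf{AU}$ and its dual express $\mathsf{AF}$ and $\mathsf{EG}$, so Theorem 4 covers this case.

For $\mathsf{AG}$ and $\mathsf{AX}$, use the notation and parameters of Subsection 3.1 and take
$$\langle N\rangle\land\mathsf{EF}\langle0\rangle\land\mathsf{AG}\bigwedge_{i\in I}(\mathit{keep}_i\to\mathsf{AX}\,\mathit{hold}_i).$$
This formula has fewer operators than that of Theorem 4. By Lemma 3(2), the chain $N\to\dots\to0$ with a final loop is a model. By the same lemma, in every model the successors of a reachable world of colour $l$ have colour $l$ or $l-1$. So all colours occur.

For $\mathsf{AR}$, express $\mathsf{AG}$ and $\mathsf{EF}$ by $\mathsf{AR}$ and $\mathsf{EU}$, and replace $\mathsf{AX}\,\mathit{hold}_i$ by $\mathsf A[\neg\mathit{keep}_i\,\mathsf R\,\mathit{hold}_i]$. Wherever $\mathit{keep}_i$ holds, the new formula implies the old one. The chain is still a model, because there $\mathit{keep}_i$ implies $\mathit{hold}_i$ both in the current world and in the next. ∎

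## 4 Flat CTL

In this section, $n$ denotes length. Lück [Lüc15, Sect. 4] shows that $\mathcal B_1(\mathsf{AF})$ has satisfiable formulas of length $O(m\log m)$ whose models have at least $m^2$ worlds. We prove a matching upper bound. The idea is to charge each pair of requirements $\mathsf{AF}\alpha$, $\mathsf{EG}\beta$ to the longer of $\alpha$ and $\beta$.

**Lemma 14.** *Let $\Phi$ be a set of propositional formulas of total length at most $n$, and let $\xi\in\Phi$. There is a set $\mathcal A(\xi)$ of $O(|\xi|\,n/\log^2n)$ assignments satisfying $\xi$ with the following property: if $\eta\in\Phi$, $|\eta|\le|\xi|$ and $\xi\land\eta$ is satisfiable, then some member of $\mathcal A(\xi)$ satisfies $\eta$.*

*Proof.* Let $\ell:=|\xi|$, $\lambda:=\frac1{10}\ln n$, $x:=\min\{1,\lambda/\ell\}$ and $s:=x\lambda$. Relevant formulas $\eta$ of length greater than $s$ exist only if $\ell>\lambda$. Then there are at most $n/s=\ell n/\lambda^2$ of them, and we spend one assignment on each.

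For every other relevant $\eta$, fix an assignment satisfying $\xi\land\eta$. Group the formulas by the restriction of this assignment to the variables shared by $\xi$ and $\eta$. Since $x^{-x}\le e$ and $x\ell\le\lambda$, the number of groups is at most
$$\sum_{t\le s}\binom\ell t2^t\le x^{-s}(1+2x)^\ell\le e^{3\lambda}.$$

For each group, extend its restriction to the variables of $\xi$ so that $\xi$ is true, and choose all other variables at random. Each $\eta$ in the group is then true with probability at least $2^{-s}\ge e^{-\lambda}$. By the union bound, some $\lfloor e^\lambda\ln n\rfloor+1$ samples serve the whole group. This adds $O(n^{0.4}\log n)$ assignments in total. ∎

**Theorem 15.** *For every base $C$, each satisfiable formula of length $n$ in $\mathcal B_1(C,\{\mathsf{AF},\mathsf{AX}\})$ has a model with $O(n^2/\log^2n)$ worlds.*

*Proof.* Fix a model with root $w_0$. List the temporal subformulas that are true in $w_0$, the dual forms of the negations of the false ones, and $\mathsf{EG}\top$. It suffices to preserve this list and the labelling of $w_0$.

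Discard each $\mathsf{AF}\alpha$ with $w_0\vDash\alpha$. Let $\alpha_1,\dots,\alpha_m$ be the remaining arguments of $\mathsf{AF}$, ordered by increasing length. Apply Lemma 14 to these formulas and the arguments $\beta$ of $\mathsf{EG}$, which have total length $O(n)$. Each $\alpha_i\land\beta$ is satisfiable, because $w_0\vDash\mathsf{AF}\alpha_i\land\mathsf{EG}\beta$.

Create a layer of worlds for each $\mathcal A(\alpha_i)$. Draw all edges from layer $i$ to layer $i+1$, and put loops on the last layer. For each $\beta$, arrange a separate copy of $\mathcal A(\beta)$ in a chain. Join its end to all worlds of the first layer with $|\alpha_i|>|\beta|$, or give it a loop if there is no such layer.

Every path from the start of this chain meets every $\alpha_i$. It does so in the chain if $|\alpha_i|\le|\beta|$, and in layer $i$ otherwise. Moreover, some such path satisfies $\mathsf G\beta$, because every layer with $|\alpha_i|>|\beta|$ contains a world satisfying $\beta$.

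Now add the root with the following successors. For each $\mathsf{EG}\beta$, take a copy of the second world of a witnessing path and join it to the start of the chain of $\beta$. For each $\mathsf{EX}$ formula, take a copy of a witnessing successor and join it to the start of the chain of $\top$. The $\mathsf{AX}$ formulas remain true, as all these worlds are copies of successors of $w_0$. The size is $O(n)+\sum_\xi O(|\xi|\,n/\log^2n)=O(n^2/\log^2n)$. ∎

## 5 Other Boolean bases

All upper bounds above hold for arbitrary bases. For the lower bounds, we use the *short representations* of Lewis [Lew79]; see also [Lüc15, Sect. 5]. Over a complete base, each of $\neg,\land,\lor$ is expressed by a formula in which every argument occurs once, possibly alongside constants. The constants are themselves expressible by fixed propositional formulas. Substituting these representations gives the following.

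**Proposition 16.** *If $C$ is complete, then every $\varphi\in\mathcal B(T)$ is equivalent to some $\varphi'\in\mathcal B(C,T)$ of the same temporal depth, with $\|\varphi'\|=\|\varphi\|$ and $|\varphi'|=O(|\varphi|)$.*

## 6 Summary and conclusion

**Theorem 17.** *Let $C$ be a complete base and $\emptyset\ne T\subseteq\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR}\}$. Then*
$$\log\mu_{C,T}(n)=\begin{cases}(1+o(1))\sqrt{n\log n}&\text{if }T=\{\mathsf{AX}\},\\ n\log\gamma\pm O(\log n)&\text{if }T=\{\mathsf{AG}\},\\ n\pm O(\sqrt{n\log n})&\text{otherwise.}\end{cases}$$
*In the last two cases, temporal depth two suffices for the lower bound.*

*In terms of length $n$, the optimal model size is $2^{\Theta(\sqrt{n\log n})}$ for $\mathcal B(C,\mathsf{AX})$. It is $\Theta(n^2/\log^2n)$ for $\mathcal B_1(C,\mathsf{AF})$ and $\mathcal B_1(C,\{\mathsf{AF},\mathsf{AX}\})$.*

*All upper bounds hold for arbitrary bases.*

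*Proof.* The first case follows from Theorems 10 and 11, the second from Theorem 9, and the third from Theorems 2, 4 and 13. The statements on length follow from Theorem 10, Corollary 12, Theorem 15 and Lück's lower bound quoted in Section 4. Proposition 16 transfers the lower bounds to $C$. ∎

### Conclusion

Counting operators separates $\mathsf{AG}$ from the other fragments with exponential models, which formula length does not. An $\mathsf{AX}$ stores a bit for one step. An $\mathsf{AG}$ stores it permanently, but it cannot be erased, and branching costs further operators. In every other fragment bits can be rewritten, and almost every operator doubles the model.

We do not know whether the rate $\gamma$ is attained by formulas whose length is polynomial in the number of operators. The exact second-order term for $\mathsf{AF}$ and the rates for incomplete bases also remain open.
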